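# The Price of Reducing Sums to Heavy Hitters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive sketch of Braverman and Ostrovsky approximates the $L_1$ norm of any separable implicit vector with $O(\log n)$ calls to an algorithm for $(\epsilon^2/\log^3 n)$-heavy hitters. For large frequency moments they cut the logarithmic overhead to an iterated logarithm, and later work removed it. We show that it cannot be removed in general, and we determine its worst-case value. Compare the space needed for a $(1\pm\epsilon)$-approximation of the norm with the space needed to find, and reliably weigh, an element that carries half of the mass. For every fixed number of passes and $n^{-1/16}\le\epsilon\le\epsilon_0$, the largest possible ratio is $\Theta(\epsilon^{-2}\log n)$.

The upper bound comes from a sharper analysis of the recursive sketch, which shows that heaviness $\Theta(\epsilon^2)$ suffices. The lower bounds hold for all streaming algorithms, on insertion-only streams of polynomial length. In particular, we give an explicit increasing function $g$, depending on $n$, whose heavy element is found and weighed exactly in two passes with $O(s)$ bits, where $s=\mathrm{polylog}(n)$. Approximating $\sum_i g(f_i)$ in $p$ passes takes $\Theta(s\,\epsilon^{-2}\log(n)/p)$ bits for all $2\le p\le\log n$.

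# 1 Introduction

We work in the streaming model of Alon, Matias and Szegedy [1].

**Definition 1.1.** *A* stream *$D$ is a sequence of at most $m$ items from $[n]$. The frequency $f_i$ is the number of arrivals of item $i$. An* implicit vector *assigns to every stream a non-negative vector $V=V(D)=(v_1,\dots,v_n)$, and we write $|V|=\sum_i v_i$. It is* separable *if removing all arrivals of some items sets their entries to zero and leaves the other entries unchanged.*

The standard example is $v_i=g(f_i)$ with $g(0)=0$. For $g(f)=f^k$, the sum $|V|$ is the frequency moment $F_k$.

**Definition 1.2.** *An index $i$ is $\alpha$-major if $v_i>0$ and $v_i\ge\alpha|V|$. A list of pairs $(i,w)$ with distinct indices is $\eta$-accurate if each pair has $|w-v_i|\le\eta v_i$. An $(\alpha,\eta)$-cover is an $\eta$-accurate list that contains all $\alpha$-major indices.*

*An $(\eta,\delta)$-finder is a streaming algorithm that outputs a list with two guarantees. The list is $\eta$-accurate w.p. at least $1-\delta$, and any given $\frac12$-major index appears in it w.p. at least $\frac12$.*

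Since the work of Indyk and Woodruff [9], the main general way to approximate $|V|$ has been to subsample the items and look for heavy hitters. The following is known about the cost of this reduction.

- **[General vectors:]** Braverman and Ostrovsky [7] showed that $O(\log n)$ covers with $\alpha=\Theta(\epsilon^2/\log^3n)$ suffice for every separable vector. Later characterizations of tractable frequency sums use the reduction in this form [5, 8].

- **[Large moments:]** For $F_k$ with $k>2$, the same paper [7] lowered the overhead to any fixed iterate of the logarithm. Braverman, Katzman, Seidell and Vorsanger [6] lowered it to a constant for constant $\epsilon$. Woodruff and Zhou [16] also avoid the factor $\log n$ for $F_k$. All three use the fact that heavy hitters for $F_k$ become cheaper as the support shrinks.

- **[Lower bounds:]** Andoni, Krauthgamer and Onak [2] showed that a logarithmic factor is needed within their precision sampling model. Kapralov et al. [12] showed that it is needed for sampling from the support of a stream with deletions. Braverman and Zamir [4] proved an $\Omega(\epsilon^{-2}\log(\epsilon^2n))$ bound for $F_2$. That bound leaves no logarithmic gap to heavy hitters, since a name already takes $\log n$ bits.

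**Main Technical Challenge:** The results for $F_k$ suggest that summing might always cost about as much as finding heavy hitters, and [7] describes the two tasks as practically equivalent. Most known lower bounds for frequency sums cannot refute this, because they work by hiding a heavy hitter. A separation must show that an arbitrary algorithm pays separately for $\log n$ scales, even if an early pass tells it where to look. It also needs a heavy hitters algorithm that wastes no factor at all, not even on names or counters.

**Our Results:** We prove matching upper and lower bounds. In items 2 and 3, streams have length at most $n^4$, and $n^{-1/16}\le\epsilon\le\epsilon_0$ for an absolute constant $\epsilon_0$.

1. For every separable vector, the estimator of [7] works with $\alpha=\Theta(\epsilon^2)$. Alternatively, $O(\epsilon^{-2}\log n)$ parallel calls to a finder suffice, with $\eta=\Theta(\epsilon)$ and $\delta=\Theta(\epsilon^2/\log n)$ (Theorem 3.2).

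2. There is a periodic function $g$ with values in $\{0,1,2\}$ whose $(\alpha,0)$-covers take $O(\alpha^{-1}\log n)$ bits in one pass. Its sum takes $\Theta(\epsilon^{-2}\log^2n)$ bits in one pass (Theorem 4.3).

3. Let $\sigma$ be a power of two with $\log^{21}n\le\sigma\le n^{1/32}$, and put
$$g_\sigma(0)=0,\qquad g_\sigma(1)=1,\qquad g_\sigma(f)=\sigma f^2\min(f,\sigma)\quad\text{for } f\ge2.$$
This function has a two-pass $(0,0)$-finder with $O(\sigma^2)$ bits. For $2\le p\le\log n$, the $p$-pass space complexity of its sum is
$$\Theta\left(\frac{\sigma^2\log n}{\epsilon^2\,p}\right)$$
(Theorems 5.3 and 6.5).

Thus the worst-case overhead of a sum over a finder is $\Theta(\epsilon^{-2}\log n)$ for every fixed number of passes (Corollary 6.6). To our knowledge, no tight bound on this overhead was known. Both example functions depend on $n$, and we claim no new bound for $F_k$ itself.

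**An Alternative Perspective of Our Results:** For our two functions, recursive sketching is optimal among all streaming algorithms, up to a constant factor. By item 2, any general one-pass reduction to $(\alpha,\eta)$-covers with error probability at least $1/n$ loses a factor $\Omega(\alpha\epsilon^{-2}\log n)$. So neither the heaviness nor the number of calls in item 1 can be improved without worsening the other. By item 3, there is an increasing function for which the best use of extra passes is to run the levels of the recursion one after another. For that function, constant overhead requires $\Omega(\log n)$ passes.

**Informal Ideas:** The errors at the levels of the recursion form a martingale, a view taken in [6]. We charge its variance to items rather than to levels. The charge of an item doubles with each level until the item becomes major, so the number of levels drops out.

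The one-pass lower bound uses groups of geometrically growing size that a second player can cancel, as in Kane, Nelson and Woodruff [11]. Quadratic residues force each group to reveal $\Omega(\epsilon^{-2}\log n)$ bits.

For $g_\sigma$, we hide items of frequency $t$ among singletons, for an unknown scale $t$. To notice them in a stream of length $T$, the memory must describe what happened about $T/t$ steps ago. Different scales therefore concern disjoint parts of the past. This idea, and the planting of whole tuples of items, come from Braverman and Zamir [4]; see also Lovett and Zhang [13]. The factor $\epsilon^{-2}$ comes from a composition with Gap Hamming Distance, in the spirit of Woodruff and Zhang [15].

A finder only has to handle the largest scale. Ours spends $O(1)$ bits per sampled item on average. It follows [6] in sampling by hashing within short intervals and in using signatures of growing length. Its last stage is a variant of the counters of Misra and Gries [14].

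## 1.1 Roadmap

Section 2 contains the variance bound, and Section 3 turns it into the general reduction. Section 4 treats one pass. Sections 5 and 6 give the finder and the lower bound for $g_\sigma$.

Throughout, $n$ is sufficiently large and logarithms are binary. An approximation algorithm may err w.p. $\frac13$. Our algorithms pay for their random seeds, while our lower bounds allow free randomness. From Section 4 on, $m=n^4$ and $n^{-1/16}\le\epsilon\le\epsilon_0$.

# 2 Recursive Sketches with Missing Elements

Let $\phi=\lceil\log n\rceil+7$. Let $H_1,\dots,H_\phi$ be independent vectors, each with pairwise independent uniform zero-one entries $h_i^j$. Let $V_j$ have entries $v_i^j=v_ih_i^1\cdots h_i^j$, so that $V_0=V$.

For $0\le j<\phi$, let $Q_j$ be a list that depends only on the input, on $H_1,\dots,H_j$ and on fresh coins. Let $w_j(i)$ be the value that $Q_j$ gives to $i$, or zero if $i$ is absent. The recursion of [7], started from zero at level $\phi$, unrolls to
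$$Y=\sum_{j<\phi}2^j\sum_i(1-2h_i^{j+1})\,w_j(i).\tag{1}$$

**Lemma 2.1.** *Suppose that each $Q_j$ is $\eta$-accurate for $V_j$. Suppose also that, given $H_1,\dots,H_j$, for every $\lambda\ge1$ each $\lambda\alpha$-major index of $V_j$ is absent from $Q_j$ w.p. at most $\lambda^{-2}$. Then*
$$P\big(|Y-|V||>\epsilon|V|\big)\le0.11+\frac{20\eta^2+40\alpha}{\epsilon^2}.$$

*Proof.* Assume $|V|>0$. Put $X_j=2^j|V_j|$ and
$$Err_j=2^j\sum_i(1-2h_i^{j+1})(v_i^j-w_j(i)).$$
Since $X_j-X_{j+1}=2^j\sum_i(1-2h_i^{j+1})v_i^j$, we have $|V|-Y=X_\phi+\sum_{j<\phi}Err_j$.

First, $P(X_\phi\ne0)\le n2^{-\phi}<0.01$. Next, let $G_j$ be the indicator of $X_j\le10|V|$. The $X_j$ form a non-negative martingale, so by the maximal inequality all $G_j$ equal $1$ w.p. at least $0.9$. It remains to bound $\sum_jG_jErr_j$. Its terms are martingale differences, and by pairwise independence
$$E(G_jErr_j^2)=\sum_i4^jE\big(G_j(v_i^j-w_j(i))^2\big).$$

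Fix $i$ with $v_i>0$ and put $x_j=2^jv_i/(10|V|)$. The item survives to level $j$ w.p. $2^{-j}$, and otherwise it contributes nothing. If it survives and $G_j=1$, then it is $x_j$-major in $V_j$. In particular $x_j\le1$. Its contribution at level $j$ is therefore zero when $x_j>1$, and otherwise at most
$$2^jv_i^2\big(\eta^2+\min(1,\alpha^2/x_j^2)\big)=10|V|v_i\big(\eta^2x_j+\min(x_j,\alpha^2/x_j)\big).$$
The $x_j$ double with $j$, so these terms sum to at most $10|V|v_i(2\eta^2+4\alpha)$. Sum over $i$ and apply Chebyshev's inequality. □

# 3 A Generic Reduction

Covers satisfy the hypothesis of Lemma 2.1 directly. A finder can be made to satisfy it by giving heavier elements more chances. Let $D_j$ be the substream of the items that survive to level $j$, so that $V(D_j)=V_j$.

---

**Algorithm 3.1.** *Sum from Finder*$(D,\epsilon)$

1. Put $\alpha=\epsilon^2/1000$ and generate $H_1,\dots,H_\phi$.
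2. For each $j<\phi$ and each integer $r\ge0$ with $2^r\alpha\le1$, make $5(r+1)$ independent trials. A trial hashes the items of $D_j$ into $\lceil2/(2^r\alpha)\rceil$ buckets with a universal hash function and runs the finder on each bucket.
3. Form $Q_j$ from the pairs with positive value reported at level $j$, keeping one pair per index.
4. Output $Y$ as in (1).

---

**Theorem 3.2.** *There is a constant $c>0$ such that the following holds for every separable $V$, every $0<\epsilon<1$ and every $p$.*

*(a) If an $(\epsilon^2/1000,\epsilon/20)$-cover can be computed in $p$ passes with $\mu$ bits and error probability $c/\log n$, then $|V|$ can be $(1\pm\epsilon)$-approximated in $p$ passes with $O((\mu+\log n)\log n)$ bits.*

*(b) If $V$ has a $p$-pass $(\epsilon/20,\,c\epsilon^2/\log n)$-finder with $\mu$ bits, then $|V|$ can be $(1\pm\epsilon)$-approximated in $p$ passes with $O((\mu+\log n)\,\epsilon^{-2}\log n)$ bits.*

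*Proof.* For (a), let $Q_j$ be the output on $D_j$. In the analysis, replace every failed output by a correct cover. For small $c$ this changes something w.p. at most $0.05$. By Lemma 2.1 the total error probability is at most $0.05+0.11+0.05+0.04<\frac13$.

For (b), Algorithm 3.1 makes $\sum_rO((r+1)/(2^r\alpha))=O(\epsilon^{-2})$ calls per level. In the analysis, replace every inaccurate value by the true value in its bucket. Again this changes something w.p. at most $0.05$.

Let $i$ be $\lambda\alpha$-major in $V_j$, with $2^r\le\lambda<2^{r+1}$. In a trial with parameter $r$, the other items in its bucket have expected mass at most $v_i/2$. So $i$ is $\frac12$-major there w.p. at least $\frac12$, and it is reported w.p. at least $\frac14$. All trials miss it w.p. at most $(3/4)^{5(r+1)}\le4^{-(r+1)}\le\lambda^{-2}$. Lemma 2.1 now applies as in (a). Each hash function takes $O(\log n)$ bits. □

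# 4 A Tight Example for One Pass

Let $q$ be a prime in $[n^2,2n^2]$ and let $\chi$ be the quadratic character modulo $q$. Define $g(f)=0$ if $q$ divides $f$, and $g(f)=(3-\chi(f))/2\in\{1,2\}$ otherwise.

**Fact 4.1.** *For $v_i=g(f_i)$, an $(\alpha,0)$-cover can be computed in one pass with $O(\alpha^{-1}\log n)$ bits and error probability $1/n$.*

*Proof.* If an $\alpha$-major index exists, at most $r=\lfloor2/\alpha\rfloor$ frequencies are non-zero modulo $q$. Maintain $\sum_if_ii^e \bmod q$ for $0\le e<2r$. At most one $r$-sparse vector is consistent with these sums. Test that vector against $\sum_if_iz^i\bmod q$, maintained for a random $z$. A wrong vector passes w.p. at most $n/q\le1/n$. If a vector passes, output its support with the values of $g$. Otherwise output the empty list. □

For $x,y\in\mathbb F_q^\kappa$, put $\Phi_x(y)=\kappa^{-1/2}\sum_{a}\chi(x_a+y_a)$.

**Fact 4.2.** *Let $\kappa\ge4$ and let $x,x'$ differ in at least $\kappa/2$ coordinates. For uniform $y$,*
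$$P\big(|\Phi_x(y)-\Phi_{x'}(y)|>\tfrac12\big)>\tfrac18.$$

*Proof.* For uniform $z\in\mathbb F_q$ and $b\ne0$ we have $E\chi(z)=0$, $E\chi(z)^2=1-1/q$ and $E\chi(z)\chi(z+b)=-1/q$. So each differing coordinate contributes an independent term of mean zero, variance $2/\kappa$ and absolute value at most $2/\sqrt\kappa$. The sum has variance $\nu\ge1$ and fourth moment at most $3\nu^2+4\nu/\kappa\le4\nu^2$. By the Paley–Zygmund inequality, its square exceeds $\nu/4$ w.p. at least $9/64$. □

**Theorem 4.3.** *For $n^{-1/16}\le\epsilon\le\epsilon_0$ and $m=n^4$, the one-pass space complexity of $(1\pm\epsilon)$-approximating $\sum_ig(f_i)$ is $\Theta(\epsilon^{-2}\log^2n)$.*

*Proof.* The upper bound follows from Fact 4.1 and Theorem 3.2(a).

For the lower bound, take an algorithm with $S$ bits. By constant repetition we may assume that it errs w.p. at most $1/64$. Put $\kappa=\lfloor(32\epsilon)^{-2}\rfloor$, $L=\lfloor\frac12\log n\rfloor$ and $G(x)=\sum_ag(x_a)$.

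Draw $x^1,\dots,x^L\in\mathbb F_q^\kappa$ uniformly. Give each pair $(j,a)$ its own $2^j$ items, and insert each of them $x_a^j$ times. This uses at most $n$ items. Let $\Pi$ consist of the memory state and the numbers $G(x^1),\dots,G(x^L)$. It has $S+O(L\log\kappa)$ bits.

Fix $j$, and suppose we know $\Pi$, the coins and $x^{j+1},\dots,x^L$. For any $y\in\mathbb F_q^\kappa$ we can continue the stream. Raise every frequency in the levels above $j$ to $q$, and insert each item of $(j,a)$ another $y_a$ times. The stream has length at most $2qn\le m$, and
$$|V|=2^jG(x^j+y)+\sum_{j'<j}2^{j'}G(x^{j'})\le4\kappa2^j.$$
A correct answer thus gives $G(x^j+y)$ within $4\epsilon\kappa$. If $x^j+y$ has no zero coordinate, then $\Phi_{x^j}(y)=(3\kappa-2G(x^j+y))/\sqrt\kappa$. So we obtain an estimate $\hat\Phi(y)$ of $\Phi_{x^j}(y)$ within $8\epsilon\sqrt\kappa\le\frac14$. For uniform $y$ this fails w.p. at most $1/64+\kappa/q\le1/32$.

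Call $x$ *plausible* if $|\hat\Phi(y)-\Phi_x(y)|\le\frac14$ for at least $15/16$ of all $y$. By Markov's inequality, $x^j$ is plausible w.p. at least $\frac12$. By Fact 4.2, two plausible vectors differ in fewer than $\kappa/2$ coordinates, so there are at most $2^\kappa q^{\kappa/2}$ of them. The entropy of $x^j$ given what we know is therefore at most $1+\kappa+\frac34\kappa\log q$. By the chain rule over $j$,
$$S+O(L\log\kappa)\ge L\left(\tfrac14\kappa\log q-\kappa-1\right).$$
Hence $S=\Omega(L\kappa\log q)$. □

# 5 Finding the Heavy Element of $g_\sigma$

Put $\ell=\lceil\log(nm)\rceil$, so that $\sigma\ge\ell^{20}$. Call an item a *singleton* if it arrives once, and *repeated* if it arrives more often. We first look for an item of frequency at least $t$ in a stream of length at most $M$ where the other repeated items are scarce. Here $t$ and $M$ are powers of two with $\ell^3\le t\le M\le m$.

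Put $W=2M/t$, $R=W/t$ and $U=\lceil2\log\ell\rceil$. The arrivals of the heavy item may be clustered, so we run one copy of the algorithm for each $d=0,\dots,\log W$. In copy $d$, let $a$ be the least power of two with $a\ge(d+1)^2$. Note that $a\le4^d$ and $a=O(\ell^2)$. The copy has $u=\max(1,U-d)$ *tiers*, with parameters
$$T_1=W/2^d,\qquad T_r=2^{r+4}aW\quad(2\le r\le u),\qquad c_r=\lceil2^{5-d-r}aR\rceil.$$
Cut the stream into consecutive *$r$-blocks* of length $T_r$. These partitions are nested. The $1$-blocks are called *windows*. An $r$-block contains $b_r\le2^{d+r+4}a$ windows, and $b_u=O(\ell^4)$.

---

**Algorithm 5.1.** *Cascade*$(M,t)$, copy $d$

1. *Select* each pair (item, window) w.p. $\rho=a/t$, pairwise independently. An item is *awake* in a block if it is selected for some window of that block.
2. For $r<u$, the $r$-signature of an item is its value under an independent universal hash function with range $c_r2^{13(d+r)}$. The $u$-signature is the item itself.
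3. Tier $r$ stores the set of $r$-signatures of the first $c_r$ offers made to it in the current $r$-block.
4. When $i$ arrives, it *passes* tier $r$ if it is awake in the current $r$-block and its $r$-signature is already stored. After all these tests, offer $i$ to tier $1$ if it is selected for the current window, and to tier $r+1$ if it passed tier $r<u$.
5. The arrival is an *event* if $i$ passed tier $u$ or has positive credit. At an event, add one to the credit of $i$ and subtract one from every other positive credit. All credits start at zero.
6. At the end of the stream, or after $M$ arrivals, output the items with positive credit.

---

**Lemma 5.2.** *The copies together use $O(M/t^2+\ell^3)$ bits and output $O(\ell^2)$ items. Suppose that the stream has length at most $M$, that $f_x\ge t$, and that*
$$\sum_{i\ne x,\ f_i\ge2}f_i^2\le t^2/\ell^{13}.$$
*Then $x$ is output w.p. at least $1/16$.*

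*Proof.* **Space.** A tier $r<u$ holds at most $c_r$ elements of a range of size $c_r2^{13(d+r)}$. Encoded by its gaps, this set takes $O(c_r(d+r))$ bits. Tier $u$ takes $O(c_u\ell)$ bits. Without the rounding in $c_r$, the totals over all copies are $O(R)$ and $O(R\ell U^32^{-U})=O(R)$ respectively. Rounding, seeds and counters add $O(\ell)$ bits for each of the $O(\ell)$ tiers.

An item with positive credit accounts for a strict majority of the events since its credit last became positive. Order these items by that moment. Each has more events in its period than all the later ones have in theirs together. So a copy has at most $\log M+1$ positive credits, and the bounds on space and output size follow.

**Choice of a copy.** Let $N_d$ be the number of windows of copy $d$ that contain $x$. Then $N_0\le t/2$ and $N_{\log W}\ge t$. At least $N_{d+1}-N_d$ windows of copy $d$ contain $x$ twice or more. Since $\sum_d(d+1)^{-2}<2$, some copy has at least $t/(4a)$ such windows. Fix this copy.

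Number the arrivals of $x$. For a window $\omega$ as above, let $z=z(\omega)$ be the number of the first arrival of $x$ in $\omega$. Call $\omega$ *good* if, for every $r\le u$, the $r$-block containing $\omega$ also contains arrival $z+r$. This holds for $r=1$. It fails for $r\ge2$ only if $z$ is among the last $r$ arrivals of $x$ in its $r$-block. So the number of windows lost is at most
$$\sum_{r=2}^ur\left(\frac M{T_r}+1\right)\le\frac{3t}{64a}+u^2\le\frac t{8a}.$$
Fix a set $\mathcal G$ of exactly $t/(8a)$ good windows, so that $|\mathcal G|\rho=\frac18$.

**Four ways to fail.** Call a position *noisy* if it holds a repeated item $i\ne x$ that is awake in the $u$-block of at least one of its arrivals. Every offer of a repeated item other than $x$ is made at a noisy position. Every event of an item other than $x$ is also at a noisy position, because a singleton cannot pass tier $u$.

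Fix $\omega\in\mathcal G$ and condition on $x$ being selected for $\omega$. For $0\le e\le\log M$, let $J_e$ be the stretch of the stream from arrival $z+u$ of $x$ until just before arrival $z+u+2^{e+1}$, or until the end if there is no such arrival. The failures are:

- (A) $x$ is selected for another window of $\mathcal G$.
- (B) For some $r$, singletons make at least $c_r$ offers to tier $r$ in the $r$-block of $\omega$.
- (C) The $u$-block of $\omega$ contains a noisy position.
- (D) Some $J_e$ contains at least $2^e$ noisy positions.

Suppose that none occurs. In the $r$-block of $\omega$, other items make fewer than $c_r$ offers to tier $r$, so the first offer of $x$ is stored. Arrival $z$ is offered to tier $1$. By induction on $r$, arrival $z+r$ passes tier $r$. Thus $x$ has positive credit after arrival $z+u$. Consider a later moment at which $x$ has arrived $h$ times, counting from arrival $z+u$, where $2^e\le h<2^{e+1}$. This moment lies in $J_e$, so other items have had fewer than $h$ events since that arrival. Hence the credit of $x$ stays positive, and $x$ is output.

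**Probabilities.** Under our conditioning, every other pair is still selected w.p. $\rho$. So (A) has probability at most $\frac18$.

For (B), the expected number of singleton offers to tier $1$ is at most $T_1\rho=2^{-d}aR$. Let $r\ge2$. The items stored in tier $r-1$ are determined by the selections and the signatures of lower tiers. An awake singleton therefore passes tier $r-1$ w.p. at most $2^{-13(d+r-1)}$. The expected number of singleton offers to tier $r$ is at most
$$T_r\,b_{r-1}\,\rho\,2^{-13(d+r-1)}\le2^{20-12d-11r}a^3R\le2^{2-d-2r}aR,$$
where we used $a^2\le2^{4d}$ and $r\ge2$. For every $r\ge1$ the expectation is thus at most $2^{-r-3}c_r$. By Markov's inequality, (B) has probability at most $\frac18$.

For (C) and (D), give weight $f_ib_u\rho$ to each position that holds a repeated item $i\ne x$. The weight bounds the probability that the position is noisy, and it does not depend on $\omega$. The total weight is
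$$\nu\le b_u\rho\,t^2/\ell^{13}=O(t/\ell^7).$$
A position lies in the $u$-block of at most $b_u$ windows of $\mathcal G$. It lies in the stretch $J_e$ of at most $2^{e+1}$ of them, since different windows have different $z$. By Markov's inequality, the probabilities of (C) and (D), summed over all $\omega\in\mathcal G$, total at most
$$\big(b_u+2(\log M+1)\big)\nu=O(t/\ell^3)\le|\mathcal G|/8.$$

Finally, the events "$x$ is selected for $\omega$ and no failure occurs" are disjoint for different $\omega$, because of (A). Their probabilities sum to at least $\frac58|\mathcal G|\rho>\frac1{16}$. □

**Theorem 5.3.** *For $\log^{21}n\le\sigma\le n^{1/32}$ and $m=n^4$, the vector $v_i=g_\sigma(f_i)$ has a two-pass $(0,0)$-finder that uses $O(\sigma^2)$ bits.*

*Proof.* The first pass collects candidates. The second pass counts them exactly and reports their values, so the list is always $0$-accurate.

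The first $\sigma^2/\ell$ arrivals are candidates. For the others, let *epoch* $e$ consist of the positions in $[2^e,2^{e+1})$. There are at most $\ell$ epochs. Hash the items into $K=64\sigma\ell^{15}$ buckets with a universal hash function. In epoch $e$, consider each power of two $t$ with $\ell^3\le t\le2^e$ and $2^e/t^2\le400\sigma^2$. Run Algorithm 5.1 on each bucket of the epoch, with $M$ the least power of two that is at least $\min(2^e,\,2t+4\cdot2^e/K)$. All outputs become candidates.

Within an epoch, the space is $\sum_tO(2^e/t^2+K\ell^3)=O(\sigma^2+K\ell^4)$. There are $O(K\ell^4)$ outputs in total, and each takes $O(\ell)$ bits with its counter. Since $K\ell^5=64\sigma\ell^{20}=O(\sigma^2)$, the space bound holds.

Let $x$ be $\frac12$-major, let $f=f_x$, and let $m'$ be the length of the stream. We may assume $m'>\sigma^2/\ell$. Since $g_\sigma(y)\ge y$ for all $y$,
$$m'\le2g_\sigma(f)\le2\min(\sigma f^3,\sigma^2f^2).$$
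This gives $f\ge\ell^5$ and $\sum_e2^{e/2}\le5\sigma f$, where the sum is over the non-empty epochs. So in some epoch $e$, item $x$ arrives at least $2^{e/2}/(10\sigma)+f/(2\ell)$ times. Let $t$ be the power of two for which its number of arrivals there lies in $[t,2t)$. Then $t\ge f/(4\ell)\ge\ell^3$ and $2^e/t^2\le400\sigma^2$, so this $t$ is tried.

Every repeated item has $g_\sigma(f_i)\ge\sigma f_i^2$. Hence
$$\sum_{i\ne x,\ f_i\ge2}f_i^2\le g_\sigma(f)/\sigma\le\sigma f^2\le16\sigma\ell^2t^2.$$
The part of this sum that falls in the bucket of $x$ is at most $t^2/\ell^{13}$ w.p. at least $\frac34$. The bucket has length at most $M$ in epoch $e$ w.p. at least $\frac34$. By Lemma 5.2, $x$ becomes a candidate w.p. at least $1/32$. Running $32$ independent repetitions raises this above $\frac12$. □

# 6 Summing $g_\sigma$ with Many Passes

We use one published lower bound. In this section information is measured in nats.

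**Theorem 6.1.** *(from [3]) There is a constant $\delta_0>0$ with the following property. Let Alice and Bob hold $Z,Z'\in\{0,1\}^\kappa$. Suppose that a protocol with public and private coins distinguishes Hamming distance at least $\kappa/2+\sqrt\kappa$ from distance at most $\kappa/2-\sqrt\kappa$, with error at most $\delta_0$ on every such input. Then, for independent uniform $Z,Z'$, the mutual information between $(Z,Z')$ and the transcript, given the public coins, is $\Omega(\kappa)$.*

Fix a $p$-pass algorithm with $S$ bits that $(1\pm\epsilon)$-approximates $\sum_ig_\sigma(f_i)$. By constant repetition we may assume that it errs w.p. at most $\delta_0/2$.

## 6.1 The Hard Distribution

Put $\kappa=2\lfloor1/(288\epsilon^2)\rfloor$, and let $T$ be the largest power of two not exceeding $n^{1/4}$. A *scale* is a power of two $t$ with $\sigma\le t\le\sqrt T/\sigma$. Since $\sigma\le n^{1/32}$, the number of scales is $L=\Omega(\log n)$.

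The stream has $2T$ rounds. Round $\tau$ consists of $\kappa$ items $X_\tau^1,\dots,X_\tau^\kappa$, one for each *lane* $a\in[\kappa]$. At scale $t$, cut the rounds into $2t$ consecutive intervals of length $T/t$. An interval $J$ has a left half $J^-$ and a right half $J^+$. Cut $J^-$ into $N_t=\sigma^2t/2$ *slots* of $w_t=T/(\sigma t)^2$ rounds each. To *plant* a tuple $y\in[n]^{w_t}$ in $J$ is to write it into a uniformly random slot of $J^-$, in the lane under discussion.

Independently for each lane $a$, draw a uniform scale $t_a$, a uniform tuple $y_a\in[n]^{w_{t_a}}$, and uniform bits $Z_a,Z_a'$.

- If $Z_a=1$, plant $y_a$ in each of the first $t_a$ intervals of scale $t_a$.
- If $Z'_a=1$, plant $y_a$ in each of the last $t_a$ intervals of that scale.

All other entries are independent and uniform in $[n]$.

Let $\Theta_a$ consist of $t_a,y_a,Z_a,Z_a'$ and the slots chosen in lane $a$. Let $\Theta$ consist of all the $\Theta_a$ and the coins of the algorithm, and let $\Theta_{-a}$ omit $\Theta_a$. Given $\Theta$, the entries of the stream are independent. Let $\Lambda$ consist of the coins and all pairs $(t_a,y_a)$. Finally, let $M_b$ be the tuple of the $p$ memory states reached after round $b$, one from each pass.

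**Lemma 6.2.** $I(Z,Z';M_T,M_{2T}\mid\Lambda)=\Omega(\kappa)$.

*Proof.* Treat $\Lambda$ as public coins. Alice generates the first $T$ rounds from $Z$, and Bob generates the rest from $Z'$. They simulate the algorithm by exchanging the states in $M_T$ and $M_{2T}$.

For any $Z,Z'$, the construction draws at most $3T\kappa\le3n^{3/8}$ independent uniform items. They are all distinct w.p. $1-o(1)$. In that case a lane with $Z_a+Z_a'=c$ has $2T-cT/(\sigma^2t_a)$ singletons, and its planted items weigh $w_{t_a}g_\sigma(ct_a)=c^2T$ in total. Therefore
$$\frac{|V|}T=2\kappa+2\langle Z,Z'\rangle+\sum_a(Z_a+Z_a')\left(1-\frac1{\sigma^2t_a}\right)\le6\kappa.$$
Alice also sends $\sum_aZ_a$ and her part of the last sum, rounded to an integer. Bob can then estimate the Hamming distance $\sum_a(Z_a+Z'_a)-2\langle Z,Z'\rangle$ within $6\epsilon\kappa+1<\sqrt\kappa$, and he announces the answer.

Theorem 6.1 applies to this protocol. The extra messages have $O(\log\kappa)$ bits, which is negligible when $\epsilon_0$ is small enough. □

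## 6.2 Adding Up the Scales

For a lane $a$, an interval $J$ of any scale, and a round $b\in J^+$, define
$$\beta(a,J,b)=I\big(X^a_{J^-};M_b\mid X_{<J},X_{>b},\Theta\big).$$
Here $X_{<J}$ and $X_{>b}$ are the entries of *all* lanes before $J$ and after $b$.

**Fact 6.3.** $\sum_a\sum_J\sum_{b\in J^+}\beta(a,J,b)\le2TpS$.

*Proof.* Fix $b$. The lanes are independent under the conditioning, so
$$\sum_a\beta(a,J,b)\le I(X_{J^-};M_b\mid X_{<J},X_{>b},\Theta).$$
If two different intervals have $b$ in their right halves, the shorter one lies in the right half of the longer one. So their left halves are disjoint. By the chain rule, the sum over these intervals is at most $I(X_{\le b};M_b\mid X_{>b},\Theta)\le pS$. There are $2T$ choices of $b$. □

**Lemma 6.4.** $I(Z,Z';M_T,M_{2T}\mid\Lambda)=O\big(pS/(\sigma^2L)\big)$.

*Proof.* Let $\Pi_t$ be the tuple of all $M_b$ for which $b$ ends an interval of scale $t$. It includes $M_T$ and $M_{2T}$. The pair $(Z_a,Z'_a)$ is independent of $(t_a,y_a,\Theta_{-a})$, so the chain rule gives
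$$I(Z,Z';M_T,M_{2T}\mid\Lambda)\le\sum_aI(Z_a,Z_a';\Pi_{t_a}\mid t_a,y_a,\Theta_{-a}).\tag{2}$$

Fix $a$ and values of $t_a=t$, $y_a=y$ and $\Theta_{-a}$. For a set $A$ of intervals of scale $t$, let $P_A$ be the law of $\Pi_t$ when $y$ is planted in lane $a$ in exactly the intervals of $A$. Write $\Delta(P,Q)=\|\sqrt P-\sqrt Q\|_2^2$. This quantity is convex in each argument and is at most the Kullback–Leibler divergence.

**From many intervals to one.** This step is Jayram's argument [10]. The streams that produce a given value of $\Pi_t$ form a product set over the intervals, and the contents of the intervals are independent. So for disjoint $A,B$ we have $P_AP_B=P_\emptyset P_{A\cup B}$ pointwise, and hence $\Delta(P_A,P_B)=\Delta(P_\emptyset,P_{A\cup B})$.

Let $A_1,\dots,A_r$ be disjoint, with $r$ even. Since $\Delta$ is a squared Euclidean distance,
$$\sum_{i<j}\Delta(P_{A_i},P_{A_j})\le r\sum_i\Delta(P_\emptyset,P_{A_i}).$$
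By averaging over perfect matchings, we can merge the sets in pairs so that $\sum_i\Delta(P_\emptyset,P_{A_i})$ grows by a factor of at most $r/(r-1)$. The product of these factors over $r=2,4,8,\dots$ is less than $4$. Thus, whenever $|A|$ is a power of two,
$$\Delta(P_\emptyset,P_A)\le4\sum_{J\in A}\Delta(P_\emptyset,P_{\{J\}}).$$

The four values of $(Z_a,Z'_a)$ give four laws $P_A$, with $|A|\in\{0,t,2t\}$. Let $\bar P$ be their average. Since $P_A\le4\bar P$,
$$KL(P_A\|\bar P)\le\sum\frac{(P_A-\bar P)^2}{\bar P}\le9\Delta(P_A,\bar P)\le36\max_{A'}\Delta(P_\emptyset,P_{A'}),$$
where $A'$ ranges over the same four sets. So, for our fixed values,
$$I(Z_a,Z'_a;\Pi_t)\le144\sum_{J\text{ of scale }t}\Delta(P_\emptyset,P_{\{J\}}).\tag{3}$$

**One interval.** Write $I_0$ for mutual information conditioned on $Z_a=Z'_a=0$. Under this conditioning, the contents $\xi_1,\dots,\xi_{N_t}$ of the slots of $J^-$ in lane $a$ are independent uniform tuples. The law $P_{\{J\}}$ is the average over $e$ of the law of $\Pi_t$ given $\xi_e=y$. Now average over $y$ and $\Theta_{-a}$. By convexity, and then by independence of the slots,
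$$E\,\Delta(P_\emptyset,P_{\{J\}})\le\frac1{N_t}\sum_eI_0(\xi_e;\Pi_t\mid\Theta_{-a})\le\frac1{N_t}I_0(X^a_{J^-};\Pi_t\mid\Theta_{-a}).\tag{4}$$

Let $b\in J^+$. Given the coins, $M_b$ and $X_{>b}$ determine the states from round $b$ on in every pass. They therefore determine the state at the start of every pass. Together with $X_{<J}$, they also determine all states before $J$. So $\Pi_t$ is a function of $(M_b,X_{<J},X_{>b})$ and the coins. Since $X_{J^-}^a$ is independent of $(X_{<J},X_{>b},\Theta_{-a})$ under our conditioning,
$$I_0(X^a_{J^-};\Pi_t\mid\Theta_{-a})\le I_0(X^a_{J^-};M_b\mid X_{<J},X_{>b},\Theta_{-a})\le4\beta(a,J,b).\tag{5}$$
The last step holds because $Z_a=Z'_a=0$ has probability $\frac14$, and on this event the rest of $\Theta_a$ is independent of the stream and of $\Theta_{-a}$.

**Summing.** Average (5) over $b\in J^+$. The product $N_t|J^+|=\sigma^2T/4$ is the same at every scale, and each scale has probability $1/L$. By (3), (4) and (5), the right side of (2) is at most
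$$O\left(\frac1{\sigma^2TL}\right)\sum_a\sum_J\sum_{b\in J^+}\beta(a,J,b).$$
Fact 6.3 completes the proof. □

**Theorem 6.5.** *Let $\sigma$ be a power of two with $\log^{21}n\le\sigma\le n^{1/32}$, and let $n^{-1/16}\le\epsilon\le\epsilon_0$. Every $p$-pass algorithm that $(1\pm\epsilon)$-approximates $\sum_ig_\sigma(f_i)$ uses*
$$\Omega\left(\frac{\sigma^2\log n}{\epsilon^2\,p}\right)$$
*bits, even on streams of length at most $n$. For $2\le p\le\log n$ this bound is attained, up to a constant factor, on all streams of length at most $n^4$.*

*Proof.* Lemmas 6.2 and 6.4 give $pS=\Omega(\kappa\sigma^2L)$. The hard streams have length $2T\kappa\le n$.

For the upper bound, use the finder of Theorem 5.3 in Algorithm 3.1. One level takes two passes and $O(\epsilon^{-2}\sigma^2)$ bits. The estimator (1) has one term per level, so we can process the levels in $\lfloor p/2\rfloor$ batches of $O(\log(n)/p)$ levels each. Between batches we keep only the running sum and the seeds of the $H_j$, which take $O(\log^2n)$ bits. □

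We can now compare the two tasks. On streams of length at most $n^4$, let $\mathrm{Sum}_p(V)$ be the least space of a $p$-pass $(1\pm\epsilon)$-approximation of $|V|$. Let $\mathrm{Find}_p(V)$ be the least space of a $p$-pass $(\epsilon/20,\,c\epsilon^2/\log n)$-finder, with $c$ as in Theorem 3.2.

**Corollary 6.6.** *For every fixed $p\ge1$ and all $n^{-1/16}\le\epsilon\le\epsilon_0$,*
$$\sup_{V\text{ separable}}\ \frac{\mathrm{Sum}_p(V)}{\mathrm{Find}_p(V)+\log n}=\Theta\left(\frac{\log n}{\epsilon^2}\right).$$

*Proof.* The upper bound is Theorem 3.2(b). The lower bound follows from Fact 4.1 and Theorem 4.3 when $p=1$, and from Theorems 5.3 and 6.5 when $p\ge2$. □
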